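\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\Code}{\mathcal{C}}
\newcommand{\Det}{\mathcal{D}}
\newcommand{\Fun}{\mathcal{F}}
\newcommand{\Pol}{\mathcal{S}}
\newcommand{\Ops}{\mathscr{L}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\Herm}{\mathrm{Herm}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\dlow}{\underline{\delta}}
\newcommand{\dup}{\overline{\delta}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Asymptotic Density of Intrinsic Quantum Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks what fraction of a large irreducible representation an intrinsic quantum code can fill. We fix a compact connected semisimple group and finitely many isotypic error sectors, and consider the highest weights $n\lambda$ as $n\to\infty$. We show that a quadrature rule on the coadjoint orbit of $\lambda$, subject to a regularity condition, produces exact codes filling an explicit fraction of the representation. The sectors may have multiplicities. For $\SU(2)$ and each fixed depth $d\ge2$, the resulting codes in $\Sym^n(\CC^2)$ have dimension at least $(1-o(1))\,n/(\lfloor d^2/2\rfloor+1)$, compared with about $n/d^2$ for constructions of Tverberg type. We prove that this is asymptotically optimal for $d=2$ and $d=3$. At depth three, an exact certificate shows that a code, viewed as a space of binary forms, has no syzygy of degree four. Its dimension $K$ therefore satisfies $n\ge5(K-1)$, with no purity assumption. Consequently, the shortest permutation-invariant qubit code of dimension $K$ that corrects one error has length $(5+o(1))K$ as $K\to\infty$. Earlier bounds placed this constant between $4$ and $9$.
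\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Overview}

When the errors to be detected are fixed and the ambient space grows, the basic parameter of a code is the fraction of the space that it occupies. Packing and linear programming arguments bound this fraction from above. For quantum codes without a stabilizer structure, the usual lower bounds come from convex geometry \cite{KLV}. The two rarely agree.

We study this problem for the intrinsic codes of Kubischta and Teixeira \cite{KT0,KT}. Let $V$ be a unitary representation of a group $G$, and decompose its operator space under conjugation into isotypic components,
\[
 \Ops(V)=\bigoplus_\xi W_\xi .
\]
A code $\Code\subseteq V$ with projector $P$ \emph{detects} a set $\Det$ of labels if $PEP\in\CC P$ for all $E\in W_\xi$ with $\xi\in\Det$. The MacWilliams theory of \cite{KT} determines the largest code in several small irreducible representations.

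Since this error model consists of whole isotypic components, it is specified by the labels alone and can be held fixed while $V$ varies. Let $V_n$ be the irreducible representation of highest weight $n\lambda$, let $N_n=\dim V_n$, and let $K_n$ be the largest dimension of a code in $V_n$ that detects a fixed finite set $\Det$. We ask for the lower and upper \emph{densities}
\[
 \dlow=\liminf_{n\to\infty}\frac{K_n}{N_n},
 \qquad
 \dup=\limsup_{n\to\infty}\frac{K_n}{N_n}.
\]

For $G=\SU(q)$ and $V_n=\Sym^n(\CC^q)$ the sectors are $W_0,\dots,W_n$, and we say that a code has \emph{depth $d$} if it detects $W_r$ for all $r<d$. These are exactly the permutation-invariant codes on $n$ qudits with distance at least $d$ \cite[App.~B]{KT}. We denote their densities by $\dlow_q(d)$ and $\dup_q(d)$.

\subsection{Main contribution: the density at depth three}

Our main result determines the density of permutation-invariant qubit codes that correct one error:
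\[
 \dlow_2(3)=\dup_2(3)=\frac15 .
\]
This is Theorem~\ref{thm:main}. Its proof requires both a construction and an upper bound.

The construction applies to every compact connected semisimple group. The detected sectors of all the $V_n$ are images of one finite-dimensional space of functions on the coadjoint orbit of $\lambda$. Theorem~\ref{thm:construction} converts a regular quadrature rule for these functions into exact codes. Applied to product rules on the sphere, it gives
\begin{equation}\label{eq:intro-lower}
 \dlow_2(d)\ge\frac1{\lfloor d^2/2\rfloor+1}
 \qquad\text{for every } d\ge2 .
\end{equation}
The proof establishes existence for large $n$. It gives neither explicit codewords nor a rate of convergence.

The upper bound holds at every length. Regard a code in $\Sym^n(\CC^2)$ as a space of binary forms of degree $n$. Theorem~\ref{thm:depth3} states that, at depth three, a basis of this space satisfies no nontrivial linear relation whose coefficients are quartic forms. Counting dimensions gives
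\begin{equation}\label{eq:intro-upper}
 n\ge5(K-1),\qquad K=\dim\Code .
\end{equation}
A simpler argument of the same kind shows that \eqref{eq:intro-lower} is also sharp at $d=2$. For qutrits the two methods give $1/5\le\dlow_3(2)\le\dup_3(2)\le1/4$.

\subsection{Relation to prior work}

Knill, Laflamme and Viola \cite{KLV} introduced Tverberg's theorem into the construction of quantum codes. Bumgardner \cite{Bum} applied it to $\SU(2)$, and Aydin, Albert and Barg \cite{AAB} applied it to general symmetric powers. Ouyang's codes \cite{Ouy} have length $(K-1)d^2$ and hence density $1/d^2$. This is the best earlier density known to us for qubits with $d\ge3$.

At depth two, Okada \cite[Secs.~2.4 and~3.5]{Oka} gives qubit codes of density $1/3$ and a linear programming bound of $1/2$. The case $d=2$ of \eqref{eq:intro-lower} is therefore known. For qutrits at depth two, the Tverberg method reaches density $4/27$ \cite{Shors,Xu}.

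Zhang and Chen \cite{ZC} determine the order of the minimum length of a permutation-invariant code for fixed $K$; see also \cite{vM}. The closest upper bound to ours is Barg's Hamming-type bound \cite[Cor.~II.2]{Barg}, which is derived from the MacWilliams identities of \cite{KT}. Letting $n\to\infty$ in that bound gives $\dup_2(2t+1)\le1/(t+1)^2$. The density at depth three was thus known to lie between $1/9$ and $1/4$.

The idea of superposing coherent states at the nodes of a design or quadrature rule comes from the quantum spherical codes of Jain, Iosue, Barg and Albert \cite{JIBA} and the quantum cubature codes of Yang, Tanggara, Haug and Bharti \cite{YTHB}. Those are bosonic codes that satisfy the Knill--Laflamme conditions in the limit of large energy. Here the conditions hold exactly, and the code fills a fixed fraction of the space. The coherent-state formalism we use is standard \cite{Per}.

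\subsection{The tetrahedron as a guiding example}

For qubits at depth three, the errors correspond to polynomials of degree at most two on the sphere, a space of dimension $9$. The four vertices of a regular tetrahedron integrate these polynomials exactly. A superposition of four states localized at the vertices therefore nearly satisfies the Knill--Laflamme conditions, and filling the sphere with rotated tetrahedra gives approximate codes of density $1/4$.

To make such a code exact, we must cancel the small matrix elements between codewords by adjusting the states at the nodes. Our method does this when no nonzero polynomial of degree at most two vanishes at all the nodes of two different codewords. Two tetrahedra have only eight nodes, so this condition fails. It holds once each tetrahedron receives a fifth node of small weight. The bound \eqref{eq:intro-upper} shows that no other method avoids this loss.

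\section{Error Sectors in Large Representations}
\label{sec:sectors}

Let $G$ be compact, connected and semisimple, with Lie algebra $\mathfrak g$, and let $\lambda\ne0$ be a dominant weight. Using an invariant inner product, regard $\lambda$ as a vector in $i\mathfrak g$, scaled so that $|\lambda|=1$. Its orbit $\Omega=G\lambda$ is a compact connected real-analytic manifold of positive dimension. Let $\mu$ be its invariant probability measure, and write $\mu(f)=\int f\,d\mu$. We repeatedly use the fact that a nonzero analytic function on a connected manifold vanishes only on a null set. Matrix norms are operator norms.

\subsection{Isotypic sectors as functions}

For $x\in\Omega$, let $H_x$ denote the Hermitian operator by which $x$ acts in a representation. For $y=g\lambda$, let $e_y\in V_1$ be the image under $g$ of a unit highest-weight vector. It is defined up to a phase, which we fix measurably, and it satisfies $\langle e_y,H_xe_y\rangle=(x,y)$. The coherent states $e_y^{\otimes n}$ span $V_n\subseteq V_1^{\otimes n}$. Define
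\[
 T_n(f)=N_n\int_\Omega f(y)\,|e_y^{\otimes n}\rangle\langle e_y^{\otimes n}|\,d\mu(y).
\]
The map $T_n:L^2(\Omega)\to\Ops(V_n)$ is equivariant, and $T_n(1)=I$ by Schur's lemma.

Every code detects the identity, and a code that detects $E$ also detects $E^\dagger$. We may therefore assume that the finite set $\Det$ contains the trivial label and is closed under duals. Let $\Fun$ be the space of real-valued functions in the sum of the isotypic components of $L^2(\Omega)$ with labels in $\Det$. It is a finite-dimensional invariant space of analytic functions containing the constants. Put $D=\dim\Fun$.

\begin{lemma}\label{lem:symbols}
The complex span of $T_n(\Fun)$ is $\bigoplus_{\xi\in\Det}W_\xi$.
\end{lemma}

\begin{proof}
Suppose that $E$ is orthogonal to the image of $T_n$. Then $\langle e,Ee\rangle=0$ on the cone of nonzero multiples of coherent states, which is a connected complex manifold. The function $\langle e',Ee\rangle$ is antiholomorphic in $e'$ and holomorphic in $e$. It vanishes on the diagonal, so it vanishes identically, and $E=0$. Thus $T_n$ is an equivariant surjection, and it maps each isotypic component onto the component with the same label.
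\end{proof}

\subsection{Localized subspaces}

Since $T_n(1)=I$, the map
\[
 \psi\longmapsto\widehat\psi(y)=\sqrt{N_n}\,\langle e_y^{\otimes n},\psi\rangle
\]
is an isometry from $V_n$ into $L^2(\Omega)$. Moreover, $\langle\psi,T_n(f)\psi\rangle=\int f|\widehat\psi|^2d\mu$.

We say that subspaces $L\subseteq V_n$, one for each $n$, \emph{concentrate} on a compact set $Z$ if, for every open $O\supseteq Z$,
\[
 \sup_{\psi\in L,\ \|\psi\|\le1}\ \int_{\Omega\setminus O}|\widehat\psi|^2\,d\mu\longrightarrow0 .
\]
By Cauchy--Schwarz, subspaces that concentrate on disjoint compact sets are asymptotically orthogonal: the largest overlap between their unit vectors tends to zero.

For $x\in\Omega$ and $r>0$, consider the closed ball
\[
 B(x,r)=\{y\in\Omega:|x-y|\le r\}=\{y\in\Omega:(x,y)\ge1-r^2/2\}.
\]
Let $V_n(x,r)$ be the sum of the eigenspaces of $H_x$ in $V_n$ with eigenvalue at least $n(1-r^2/2)$.

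\begin{lemma}[Localization]\label{lem:local}
The spaces $V_n(x,r)$ concentrate on $B(x,r)$, and
\[
 \frac{\dim V_n(x,r)}{N_n}\longrightarrow\mu(B(x,r)).
\]
If $r'>r$, then for all large $n$ and all $f\in\Fun$,
\begin{equation}\label{eq:propagation}
 T_n(f)\,V_n(x,r)\subseteq V_n(x,r').
\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi$ be the projector onto $V_n(x,r)$, and put $\pi_n(y)=\|\Pi e_y^{\otimes n}\|^2$. On $V_1^{\otimes n}$, the operator $H_x$ is a sum of one-site operators. Hence $\pi_n(y)$ is the probability that the average of $n$ independent bounded random variables, each of mean $(x,y)$, is at least $1-r^2/2$. By Hoeffding's inequality \cite{Hoe}, $\pi_n(y)\to1$ when $|x-y|<r$. By the same inequality, $\pi_n$ is uniformly exponentially small outside any neighborhood of $B(x,r)$.

A unit vector $\psi\in V_n(x,r)$ satisfies $|\widehat\psi|^2\le N_n\pi_n$, and $N_n$ grows polynomially. This proves concentration. The dimension is $\operatorname{Tr}\Pi=N_n\int\pi_n\,d\mu$, and the set $|x-y|=r$ is null. Dominated convergence gives the limit.

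Finally, $\Fun\otimes\CC$ is spanned by eigenvectors of $x$, with real eigenvalues $\alpha$ that do not depend on $n$. For such an eigenvector $f$, equivariance gives $[H_x,T_n(f)]=\alpha T_n(f)$. Thus $T_n(f)$ shifts the eigenvalues of $H_x$ by a bounded amount, and \eqref{eq:propagation} follows.
\end{proof}

The inclusion \eqref{eq:propagation} is exact. It allows us to remove all matrix elements between different balls without losing dimension.

\begin{lemma}[Exact separation]\label{lem:separation}
Let $B_j=B(x_j,r_j)$, $1\le j\le R$, be pairwise disjoint. For large $n$ there are subspaces $L_j\subseteq V_n$ that concentrate on $B_j$ and satisfy $\dim L_j/N_n\to\mu(B_j)$ and
\[
 T_n(f)L_j\perp L_l\qquad(f\in\Fun,\ j\ne l).
\]
\end{lemma}

\begin{proof}
Choose radii $r_i=r_i^{(1)}<\dots<r_i^{(R)}$ so that the largest balls are still disjoint. Put
\[
 U_j=\sum_{i<j}V_n\bigl(x_i,r_i^{(j)}\bigr),
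\]
and let $L_j$ be the orthogonal projection of $V_n(x_j,r_j)$ to $U_j^\perp$. The summands of $U_j$ are asymptotically orthogonal to one another and to $V_n(x_j,r_j)$. The projection therefore moves the unit vectors of $V_n(x_j,r_j)$ by $o(1)$, uniformly. It preserves concentration, and it preserves dimension for large $n$.

By construction, $L_j\subseteq\sum_{i\le j}V_n(x_i,r_i^{(j)})$. If $j<l$, then \eqref{eq:propagation} gives $T_n(f)L_j\subseteq U_l$, which is orthogonal to $L_l$. The case $j>l$ follows because $T_n(f)$ is Hermitian.
\end{proof}

\subsection{A block model for the errors}

Given points $x_1,\dots,x_\ell\in\Omega$, with repetitions allowed, write
\[
 \Delta(f)=\operatorname{diag}\bigl(f(x_1),\dots,f(x_\ell)\bigr).
\]
The next proposition fills almost all of $V_n$ with uncoupled blocks. On each block the errors are close to a rotated copy of this finite diagonal model.

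\begin{proposition}\label{prop:blocks}
Fix $x_1,\dots,x_\ell\in\Omega$ and $\eta,\varepsilon\in(0,1)$. There are $g_1,\dots,g_J\in G$ such that, for all large $n$, there are isometries
\[
 \iota_j:\CC^\ell\otimes\CC^{p_j}\to V_n,
 \qquad
 \ell\sum_{j=1}^Jp_j\ge(1-\varepsilon)N_n,
\]
satisfying, for all $f\in\Fun$,
\begin{align}
 \iota_i^\dagger T_n(f)\iota_j&=0\qquad(i\ne j),\label{eq:cross}\\
 \bigl\|\iota_j^\dagger T_n(f)\iota_j-\Delta(f\circ g_j)\otimes I_{p_j}\bigr\|&\le\eta\|f\|_\infty .\label{eq:near}
\end{align}
\end{proposition}

\begin{proof}
Choose $r>0$ so that $|f(y)-f(y')|\le\frac\eta2\|f\|_\infty$ whenever $f\in\Fun$ and $|y-y'|<r$. Up to a null set, partition $G$ into small Borel sets $G_1,\dots,G_J$ of positive measure, and choose $g_j\in G_j$. We may arrange that $G_jx_a$ lies in the open set
\[
 O_{ja}=\{y\in\Omega:|y-g_jx_a|<r\}
\]
for all $j$ and $a$. Restrict the Haar probability measure to $G_j$, divide it by $\ell$, and let $\nu_{ja}$ be its image under $g\mapsto gx_a$. The measure $\nu_{ja}$ is carried by $O_{ja}$, its mass $\beta_j$ does not depend on $a$, and $\sum_{j,a}\nu_{ja}=\mu$. In particular, $\ell\sum_j\beta_j=1$.

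The sets $O_{ja}$ generate a finite partition of $\Omega$. Since $\mu$ has no atoms, each cell $Z$ of this partition can be cut into Borel pieces of measures $\nu_{ja}(Z)$. Collecting the pieces of positive measure gives disjoint sets $Z_{ja}\subseteq O_{ja}$ with $\mu(Z_{ja})=\beta_j$.

Take compact subsets of the $Z_{ja}$ of nearly full measure, and surround them by disjoint open sets contained in the respective $O_{ja}$. By Vitali's covering theorem \cite[Thm.~2.8]{Mat}, an open subset of $\Omega$ is, up to a null set, a countable disjoint union of closed balls. We thus obtain finitely many pairwise disjoint closed balls, each assigned to a pair $(j,a)$. The balls assigned to $(j,a)$ lie in $O_{ja}$ and have total measure greater than $(1-\varepsilon)\beta_j$.

Apply Lemma~\ref{lem:separation} to all these balls. The resulting subspaces are mutually orthogonal, because $1\in\Fun$, and the compression of $T_n(f)$ to their sum is block diagonal. By concentration, the block of a ball assigned to $(j,a)$ differs from $f(g_jx_a)I$ by at most $(\eta/2+o(1))\|f\|_\infty$. For large $n$, the subspaces assigned to $(j,a)$ have total dimension at least
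\[
 p_j=\lceil(1-\varepsilon)\beta_jN_n\rceil .
\]
Let $\iota_j$ map the $a$th copy of $\CC^{p_j}$ isometrically into their sum. Then \eqref{eq:cross} and \eqref{eq:near} hold.
\end{proof}

\section{From Quadratures to Intrinsic Codes}
\label{sec:construction}

By Proposition~\ref{prop:blocks}, it suffices to find a code for a finite diagonal model that survives small perturbations of the errors. The permitted size of the perturbation must be independent of $p_j$, since $p_j$ grows with $n$.

\subsection{Stable matrix quadratures}

A \emph{matrix quadrature} of order $k$ with $\ell$ nodes consists of points $x_a\in\Omega$ and vectors $v_a\in\CC^k$, for $1\le a\le\ell$, such that
\begin{equation}\label{eq:mq}
 \sum_af(x_a)\,v_av_a^\dagger=\mu(f)I_k\qquad(f\in\Fun).
\end{equation}
If $v$ is the $\ell\times k$ matrix with rows $v_a^\dagger$, the left side is $v^\dagger\Delta(f)v$.

Let $\Herm_k$ be the real space of Hermitian $k\times k$ matrices. For arbitrary nodes and vectors, the left side of \eqref{eq:mq} defines an element
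\[
 \Phi(x,v)\in\operatorname{Hom}(\Fun,\Herm_k).
\]
The dual of this space consists of the functions $A:\Omega\to\Herm_k$ with entries in $\Fun\otimes\CC$. The pairing is
\begin{equation}\label{eq:pairing}
 \langle A,\Phi(x,v)\rangle=\sum_av_a^\dagger A(x_a)v_a .
\end{equation}
We call a matrix quadrature \emph{stable} if the derivative of $\Phi$ with respect to $v$ alone is surjective. By \eqref{eq:pairing}, this means
\begin{equation}\label{eq:stable}
 A(x_a)v_a=0\ \text{ for all }a\quad\Longrightarrow\quad A=0 .
\end{equation}

\begin{lemma}[Uniform correction]\label{lem:correction}
For each stable matrix quadrature there is $\eta\in(0,1)$ with the following property. Let $p\ge1$, and let $E:\Fun\to\Herm_{\ell p}$ be a linear map with
\[
 \|E(f)-\Delta(f)\otimes I_p\|\le\eta\|f\|_\infty\qquad(f\in\Fun).
\]
Then some $\ell p\times kp$ matrix $\Theta$ satisfies $\Theta^\dagger E(f)\Theta=\mu(f)I_{kp}$ for all $f\in\Fun$.
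\end{lemma}

\begin{proof}
Choose a basis $f_1,\dots,f_D$ of $\Fun$ with $\|f_i\|_\infty=1$. Put $\Delta_i=\Delta(f_i)\otimes I_p$ and $\tilde v=v\otimes I_p$, and define the real-linear map
\[
 \Lambda_p(w)=\bigl(w^\dagger\Delta_i\tilde v+\tilde v^\dagger\Delta_iw\bigr)_{i=1}^D\in(\Herm_{kp})^D .
\]
By stability, $\Lambda_1$ has a real-linear right inverse $R_1$.

Fix a basis $(b_\alpha)$ of $(\Herm_k)^D$. Each $Z\in(\Herm_{kp})^D$ can be written uniquely as $\sum_\alpha b_\alpha\otimes Z^\alpha$ with $Z^\alpha\in\Herm_p$. Set
\[
 R_pZ=\sum_\alpha R_1(b_\alpha)\otimes Z^\alpha .
\]
Since the $Z^\alpha$ are Hermitian, $\Lambda_pR_pZ=Z$. Each $Z^\alpha$ is a fixed linear combination of the $p\times p$ blocks of $Z$. Hence $\|R_pZ\|\le c\|Z\|$ with $c$ independent of $p$, where $\|Z\|=\max_i\|Z_i\|$.

For $\Theta=\tilde v+R_pZ$ we have $\Theta^\dagger E(f_i)\Theta=\mu(f_i)I+Z_i+\Gamma_i(Z)$, where
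\[
 \Gamma_i(Z)=(R_pZ)^\dagger\Delta_i(R_pZ)+\Theta^\dagger\bigl(E(f_i)-\Delta_i\bigr)\Theta .
\]
On the ball $\|Z\|\le r$, with $r=1/(2c^2)$,
\[
 \|\Gamma(Z)\|\le r/2+\eta(\|v\|+cr)^2 .
\]
Choose $\eta$ so that the right side is at most $r$. This choice does not depend on $p$. Brouwer's fixed-point theorem now gives $Z$ with $Z=-\Gamma(Z)$, and the corresponding $\Theta$ solves the equations.
\end{proof}

\begin{proposition}\label{prop:transfer}
If there is a stable matrix quadrature of order $k$ with $\ell$ nodes, then $\dlow\ge k/\ell$.
\end{proposition}

\begin{proof}
Take $\eta$ from Lemma~\ref{lem:correction}, and apply Proposition~\ref{prop:blocks} to the nodes with any $\varepsilon\in(0,1)$. By \eqref{eq:near}, the lemma applies to $E(f)=\iota_j^\dagger T_n(f\circ g_j^{-1})\iota_j$ and yields a matrix $\Theta_j$. By \eqref{eq:cross} and the invariance of $\mu$, the map $\Psi=(\iota_1\Theta_1,\dots,\iota_J\Theta_J)$ satisfies
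\[
 \Psi^\dagger T_n(f)\Psi=\mu(f)I\qquad(f\in\Fun).
\]
Taking $f=1$ shows that $\Psi$ is an isometry. Its image detects $\Det$ by Lemma~\ref{lem:symbols}, and has dimension $k\sum_jp_j\ge(1-\varepsilon)kN_n/\ell$.
\end{proof}

\subsection{Stable matrix quadratures from scalar ones}

A \emph{quadrature} is a finite family $X$ of nodes $x_a$ with weights $w_a>0$ such that $\sum_aw_a\ev_{x_a}=\mu$ on $\Fun$, where $\ev_x(f)=f(x)$. Write $\Fun_X$ for the space of functions in $\Fun$ that vanish on $X$. We call a quadrature \emph{regular} if no nonzero $f\in\Fun_X$ has $df=0$ at every node. Equivalently, the map $(x,w)\mapsto\sum_aw_a\ev_{x_a}\in\Fun^*$ is a submersion at the given nodes and weights.

\begin{theorem}[Codes from quadratures]\label{thm:construction}
Let $X$ be a regular quadrature for $\Fun$ with $m$ nodes. Suppose that $\dim\Fun_{X\cup gX}\le s$ for some $g\in G$. Then
\[
 \dlow\ge\frac1{m+\lceil s/2\rceil}.
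\]
\end{theorem}

\begin{proof}
Put $m'=m+\lceil s/2\rceil$ and fix $k\ge2$. We construct a stable matrix quadrature of order $k$ with $km'+D$ nodes. The theorem then follows from Proposition~\ref{prop:transfer} on letting $k\to\infty$.

\emph{Enlarging the quadrature.} The hypothesis says that a certain minor of the evaluation matrix on $X\cup gX$ is a nonzero analytic function of $g$. It therefore holds for almost every $g$. Choose $g_1,\dots,g_k$ with $\dim\Fun_{g_iX\cup g_jX}\le s$ for all $i\ne j$.

For each $i$, choose a set $Y_i$ of $\lceil s/2\rceil$ independent $\mu$-random points. Requiring a nonzero subspace of $\Fun$ to vanish at a random point lowers its dimension almost surely. We may thus assume that, for $i\ne j$, only the zero function vanishes on $g_iX\cup Y_i\cup g_jX\cup Y_j$.

Give each point of $Y_i$ a small weight $\varepsilon$. By regularity, a small change in the nodes and weights of $g_iX$ makes them represent $\mu-\varepsilon\sum_{y\in Y_i}\ev_y$. Together with $Y_i$, they form a quadrature $X_i$ with $m'$ nodes. Injectivity of a linear map is an open condition. So for small $\varepsilon$, each $X_i$ is regular and
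\begin{equation}\label{eq:pairs}
 \Fun_{X_i\cup X_j}=0\qquad(i\ne j).
\end{equation}

\emph{Forming the direct sum.} To a node of $X_i$ with weight $w$, attach the vector $\sqrt w\,\mathbf e_i\in\CC^k$, where $\mathbf e_i$ is the $i$th coordinate vector. This gives a matrix quadrature $(x,v)$ with $km'$ nodes.

Suppose that $A(x_a)v_a=0$ for all $a$. Then column $i$ of $A$ vanishes on $X_i$. Since $A$ is Hermitian, $A_{ij}$ vanishes on $X_i\cup X_j$. Applying \eqref{eq:pairs} to real and imaginary parts, we find that
\begin{equation}\label{eq:diagonal}
 A(x_a)v_a=0\ \text{ for all }a
 \quad\Longrightarrow\quad
 A\text{ is diagonal and }A_{ii}\in\Fun_{X_i}.
\end{equation}
If, in addition, $v_a^\dagger\,dA(x_a)\,v_a=0$ for all $a$, then regularity gives $A_{ii}=0$. By \eqref{eq:pairing}, $\Phi$ is therefore a submersion at $(x,v)$ when both nodes and vectors vary.

\emph{Adding shared nodes.} Choose points $y_1,\dots,y_D$ at which no nonzero element of $\Fun$ vanishes simultaneously, and let $\mathbf 1=\sum_i\mathbf e_i$. Since $\Phi$ is a submersion, for small $\tau>0$ there are $(x^\tau,v^\tau)$, tending to $(x,v)$ as $\tau\to0$, with
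\[
 \Phi(x^\tau,v^\tau)(f)=\mu(f)I_k-\tau^2\sum_{b=1}^Df(y_b)\,\mathbf 1\mathbf 1^\dagger .
\]
Appending the nodes $y_b$, each with vector $\tau\mathbf 1$, gives a matrix quadrature with $km'+D$ nodes.

Suppose that it fails \eqref{eq:stable} along a sequence $\tau\to0$. Normalize the corresponding functions $A$ and pass to a convergent subsequence. The limit is a nonzero $A$ with $A(x_a)v_a=0$ for all $a$ and $A(y_b)\mathbf 1=0$ for all $b$. By \eqref{eq:diagonal}, $A$ is diagonal. Each $A_{ii}$ then vanishes at every $y_b$, so $A=0$, a contradiction. The matrix quadrature is therefore stable for small $\tau$.
\end{proof}

The hypotheses can always be met with $D$ nodes, whatever the multiplicities of the sectors.

\begin{corollary}\label{cor:universal}
For all $G$, $\lambda$ and $\Det$ as in Section~\ref{sec:sectors}, we have $\dlow\ge1/D$.
\end{corollary}

\begin{proof}
Every nonzero nonnegative $f\in\Fun$ has $\mu(f)>0$. Hence $\mu$ is interior to the convex cone in $\Fun^*$ generated by the evaluations, and so to the cone generated by finitely many of them. The analytic function $\det(\mu,\ev_{x_1},\dots,\ev_{x_{D-1}})$ is nonzero, since the evaluations span $\Fun^*$. After a small perturbation of the chosen points, $\mu$ still lies in their cone but lies in the span of no $D-1$ of them. Carath\'eodory's theorem then gives a quadrature $X$ with exactly $D$ nodes and independent evaluations. Thus $\Fun_X=0$, and Theorem~\ref{thm:construction} applies with $s=0$.
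\end{proof}

The quadratures $X$ and $gX$ represent the same functional, so their nodes impose at most $2m-1$ independent conditions on $\Fun$. The denominator in Theorem~\ref{thm:construction} is therefore at least $\lfloor D/2\rfloor+1$. The next section attains this value in two families.

\section{Codes in Symmetric Powers}
\label{sec:examples}

\subsection{Qubits at every depth}

For $\Sym^n(\CC^2)$ the orbit is the sphere $S^2$. At depth $d$, the space $\Fun$ consists of the polynomials of degree less than $d$ on the sphere, and $D=d^2$.

We use the Gauss--Radau rule \cite{DR}. Let $\mathsf P_b$ be the Legendre polynomial of degree $b$. The zeros of $\mathsf P_{b+1}-\mathsf P_b$ are the point $1$ and distinct points $h_1,\dots,h_b\in(-1,1)$. With suitable positive weights, they integrate exactly all polynomials of degree at most $2b$ on $[-1,1]$.

\begin{theorem}\label{thm:qubits}
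For every $d\ge2$,
\[
 \dlow_2(d)\ge\frac1{\lfloor d^2/2\rfloor+1}.
\]
\end{theorem}

\begin{proof}
Let $\zeta$ be the stereographic coordinate and put $\sigma=|\zeta|^2$, so that the height is $h=(1-\sigma)/(1+\sigma)$. Take $b=\lfloor d/2\rfloor$, and let $\sigma_l$ correspond to the Radau node $h_l$. For a complex number $\beta$ with real part $d/2$, define
\[
 X=\{0\}\cup\bigcup_{l=1}^b\{\zeta:\zeta^d=\sigma_l^{\,\beta}\}.
\]
This set consists of the north pole and a regular $d$-gon at each height $h_l$. It has $m=1+bd$ points.

The average of $f\in\Fun$ over such a polygon equals its average over the circle of latitude. The latter is a polynomial in $h$ of degree at most $d-1\le2b$. Since $h$ is uniformly distributed under $\mu$, the Radau weights make $X$ a quadrature.

The space $\Fun\otimes\CC$ has basis $\zeta^i\bar\zeta^j(1+\sigma)^{1-d}$ with $0\le i,j<d$. Under rotation by $2\pi/d$ it splits into $d$ eigenspaces, indexed by $r\equiv i-j$ modulo $d$. The eigenspace $r=0$ consists of the polynomials in $h$ of degree less than $d$. For $1\le r<d$, the eigenspace consists of the functions
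\begin{equation}\label{eq:class}
 (1+\sigma)^{1-d}\bigl[\zeta^rp_+(\sigma)+\bar\zeta^{\,d-r}p_-(\sigma)\bigr],
 \qquad \deg p_+<d-r,\quad\deg p_-<r .
\end{equation}
The vanishing conditions below are invariant under this rotation, so we treat the eigenspaces separately.

\emph{Regularity.} Suppose that $f$ and $df$ vanish on $X$. For $r=0$, the polynomial in $h$ has $2b+1\ge d$ zeros counted with multiplicity, so it is zero. For $r\ne0$, the vanishing of \eqref{eq:class} and of its angular derivative gives $p_+(\sigma_l)=p_-(\sigma_l)=0$ for every $l$. One of $r$ and $d-r$ is at most $b$, so one of the two polynomials is zero. The radial derivative then shows that the other has $b$ double zeros. Its degree is at most $d-2<2b$, so it is zero as well.

\emph{A rotated copy.} Let $g$ be the half-turn $\zeta\mapsto1/\zeta$, which sends $h$ to $-h$. An equality $h_l=-h_{l'}$ would give, by parity, a common zero of $\mathsf P_b$ and $\mathsf P_{b+1}$. Consecutive orthogonal polynomials have no common zero, so the $2b$ numbers $\sigma_l^{\pm1}$ are distinct.

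The set $X\cup gX$ meets $2b+2>d$ different heights. Hence no nonzero function with $r=0$ vanishes on it. For $r\ne0$, multiply \eqref{eq:class} by $\zeta^{d-r}$. Vanishing on $X\cup gX$ implies
\[
 \sigma^\beta p_+(\sigma)+\sigma^{d-r}p_-(\sigma)=0,
 \qquad \sigma\in\{\sigma_1^{\pm1},\dots,\sigma_b^{\pm1}\}.
\]
These are $2b$ linear equations in the $d$ coefficients of $p_\pm$, and their matrix is entire in $\beta$. At $\beta=0$ it is a Vandermonde matrix of rank $2b$. It therefore has rank $2b$ for all but countably many $\beta$. Choose $\beta$ with real part $d/2$ for which this holds for every $r$. Then
\[
 \dim\Fun_{X\cup gX}\le s:=(d-1)(d-2b).
\]

For even $d$ we have $s=0$ and $m=1+d^2/2$. For odd $d$ we have $s=d-1$ and $m+s/2=1+(d^2-1)/2$. Theorem~\ref{thm:construction} gives the result in both cases.
\end{proof}

\subsection{Qudits at depth two}

\begin{proposition}\label{prop:qudits}
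For every $q\ge2$, we have $\dlow_q(2)\ge1/(\lfloor q^2/2\rfloor+1)$.
\end{proposition}

\begin{proof}
Here $\Omega=\CC\mathbb P^{q-1}$, and $\Fun$ consists of the functions $z^\dagger Hz/z^\dagger z$ with $H$ Hermitian. The $q$ coordinate axes, with equal weights, form a quadrature $X$. The function of $H$ vanishes together with its differential at $z$ exactly when $Hz=0$, so $X$ is regular.

Let $gX$ be the Fourier basis. The function of $H$ vanishes on $X\cup gX$ exactly when $H$ is orthogonal to all diagonal and all circulant matrices. These two spaces meet only in the scalars, so $\dim\Fun_{X\cup gX}=(q-1)^2$. Finally, $q+\lceil(q-1)^2/2\rceil=\lfloor q^2/2\rfloor+1$.
\end{proof}

\section{Syzygy Bounds}
\label{sec:upper}

We now prove the matching upper bounds. In each case, a polynomial relation among codewords produces a nonnegative function whose integral vanishes by the Knill--Laflamme conditions. The function must then be zero, and this is possible only for the trivial relation.

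\subsection{The polynomial model}

Identify $\Sym^n(\CC^q)$ with the space $\Pol_n$ of homogeneous polynomials of degree $n$ in $q$ variables. Its invariant inner product is $\langle\phi,\psi\rangle=\int\bar\phi\psi\,d\gamma$, where $\gamma$ is the standard Gaussian measure on $\CC^q$.

\begin{lemma}\label{lem:product}
If a nonzero code $\Code\subseteq\Pol_n$ has depth $t+1$, there is an inner product $\rho$ on $\Pol_t$ such that
\begin{equation}\label{eq:product}
 \langle a\phi,b\psi\rangle=\rho(a,b)\,\langle\phi,\psi\rangle
 \qquad(a,b\in\Pol_t,\ \phi,\psi\in\Code).
\end{equation}
\end{lemma}

\begin{proof}
Define $E_{a,b}\in\Ops(\Pol_n)$ by $\langle\phi,E_{a,b}\psi\rangle=\langle a\phi,b\psi\rangle$ for all $\phi,\psi\in\Pol_n$. This gives an equivariant map from $\overline{\Pol_t}\otimes\Pol_t\cong\Ops(\Pol_t)$ to $\Ops(\Pol_n)$. Its image lies in the sectors $W_r$ with $r\le t$, so the code detects $E_{a,b}$. Let $\rho(a,b)$ be the resulting scalar. It is positive definite because $a\phi\ne0$ whenever $a$ and $\phi$ are nonzero.
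\end{proof}

The inner product $\rho$ need not be invariant. Allowing an arbitrary $\rho$ is what makes the following bounds valid for impure codes.

\subsection{Depth two}

\begin{proposition}\label{prop:depth2}
A code of depth two and dimension $K\ge1$ in $\Sym^n(\CC^q)$ satisfies
\[
 (q^2-1)K\le q\dim\Pol_{n+1}-\dim\Pol_n .
\]
Hence $\dup_q(2)\le1/(q+1)$. For qubits the inequality reads $n\ge3(K-1)$.
\end{proposition}

\begin{proof}
Let $z=(z_1,\dots,z_q)^{\mathsf T}$ be a $\rho$-orthonormal basis of $\Pol_1$. Consider the map $F\mapsto Fz$, from traceless $q\times q$ matrices with entries in $\Code$ to the quotient $(\Pol_{n+1})^q/z\Pol_n$. It suffices to show that this map is injective.

Suppose that $Fz=\chi z$ with $\chi\in\Pol_n$. Then $z^\dagger Fz=\chi|z|^2$, so pointwise
\[
 |z^\dagger F-\chi z^\dagger|^2=|z^\dagger F|^2-|Fz|^2 .
\]
By \eqref{eq:product}, both terms on the right have integral $\sum_{i,j}\|F_{ij}\|^2$. Hence $\sum_i\bar z_i(F_{ij}-\chi\delta_{ij})=0$ identically, for each $j$. Comparing coefficients of $\bar z_i$ gives $F=\chi I$. Since $F$ is traceless, $F=0$.
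\end{proof}

\subsection{Depth three}

From now on $q=2$, and $(i,j,k)$ always denotes a cyclic permutation of $(1,2,3)$. We first put $\rho$ in a normal form.

\begin{lemma}\label{lem:normal}
Let $\Code\subseteq\Pol_n$ be a nonzero code of depth three. There is a basis $u_1,u_2,u_3$ of $\Pol_2$ such that
\begin{equation}\label{eq:normal}
 u_1^2+u_2^2+u_3^2=0,
 \qquad
 \langle u_a\phi,u_b\psi\rangle=\rho_a\delta_{ab}\langle\phi,\psi\rangle
 \quad(\phi,\psi\in\Code),
\end{equation}
where $\rho_1,\rho_2,\rho_3$ are the side lengths of a nondegenerate triangle.
\end{lemma}

\begin{proof}
The relation $z_1^2\cdot z_2^2-(z_1z_2)^2=0$ among binary quadratics has rank three. In a $\rho$-orthonormal basis $w$ of $\Pol_2$, it reads $w^{\mathsf T}Bw=0$ with $B$ symmetric and invertible. The Autonne--Takagi factorization \cite[Sec.~4.4]{HJ} gives $B=O^{\mathsf T}\operatorname{diag}(\rho_1,\rho_2,\rho_3)\,O$ with $O$ unitary and $\rho_a>0$. Then $u_a=\sqrt{\rho_a}\,(Ow)_a$ satisfies \eqref{eq:normal}.

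The relation implies $|u_i|^2\le|u_j|^2+|u_k|^2$. The inequality is strict almost everywhere, because equality requires $u_j/u_k$ to be real wherever it is defined. Multiplying by $|\phi|^2$ for a unit vector $\phi\in\Code$ and integrating gives $\rho_i<\rho_j+\rho_k$.
\end{proof}

Let $\theta_k$ be the angle of this triangle opposite the side $\rho_k$, and put $c_k=\cos\theta_k$. These cosines are the coefficients of our certificate. One of them may be negative, which the next lemma accommodates.

\begin{lemma}\label{lem:positive}
If $p_0,\dots,p_3\in\CC$ satisfy $p_0^2+p_1^2+p_2^2+p_3^2=0$, then
\[
 |p_0|^2+c_1|p_1|^2+c_2|p_2|^2+c_3|p_3|^2\ge0,
\]
with equality only when all four numbers vanish.
\end{lemma}

\begin{proof}
This is clear for an acute triangle. Otherwise we may assume that $\theta_3\ge\pi/2$. Then
\[
 0\le-c_3=\cos(\theta_1+\theta_2)<\min(c_1,c_2)<1 .
\]
Since $|p_3|^2\le|p_0|^2+|p_1|^2+|p_2|^2$, the expression is at least
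\[
 (1+c_3)|p_0|^2+(c_1+c_3)|p_1|^2+(c_2+c_3)|p_2|^2 .
\]
All three coefficients are positive. Equality forces $p_0=p_1=p_2=0$, and then $p_3=0$.
\end{proof}

\begin{theorem}[No quartic syzygies]\label{thm:depth3}
If $\Code\subseteq\Sym^n(\CC^2)$ has depth three, then the multiplication map
\[
 \Code\otimes\Pol_4\longrightarrow\Pol_{n+4}
\]
is injective. Consequently $K=\dim\Code$ satisfies $n\ge5(K-1)$.
\end{theorem}

\begin{proof}
Assume $\Code\ne0$, and take the basis of Lemma~\ref{lem:normal}. The products $u_au_b$ span $\Pol_4$. Every element of $\Code\otimes\Pol_4$ can therefore be written as
\begin{equation}\label{eq:tensor}
 \sum_{(i,j,k)}\bigl(\chi_i\otimes u_i^2+2\phi_i\otimes u_ju_k\bigr),
 \qquad\chi_i,\phi_i\in\Code .
\end{equation}
Suppose that this element lies in the kernel, and put $\psi_i=\chi_j-\chi_k$. It suffices to prove that all $\phi_i$ and $\psi_i$ vanish, since \eqref{eq:tensor} then equals $\chi_1\otimes\sum_iu_i^2=0$.

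Set $t_i=(\rho_j^2-\rho_k^2)/\rho_i^2$. Lemma~\ref{lem:rational} in the Appendix provides rational functions $Z_1,Z_2,Z_3$, holomorphic where $u_1u_2u_3\ne0$, such that
\begin{align}
 u_iZ_j&=u_k\psi_i-2u_j\phi_i+(t_j-1)u_i\phi_j,\label{eq:Za}\\
 u_jZ_i&=u_k\psi_j+(t_i+1)u_j\phi_i+2u_i\phi_j,\label{eq:Zb}\\
 u_iZ_i-u_jZ_j&=(t_i-1)u_i\phi_i-(t_j+1)u_j\phi_j+2u_k\phi_k.\label{eq:Zc}
\end{align}
On this open set define
\[
 p_0=\sum_{a=1}^3\rho_a\bar u_aZ_a,
 \qquad
 p_k=\rho_j\bar u_iZ_j-\rho_i\bar u_jZ_i,
 \qquad
 Q=|p_0|^2+\sum_{a=1}^3c_a|p_a|^2 .
\]
Lagrange's identity gives
\[
 p_0^2+p_1^2+p_2^2+p_3^2=\Bigl(\sum_a\bar u_a^2\Bigr)\Bigl(\sum_a\rho_a^2Z_a^2\Bigr)=0,
\]
so $Q\ge0$ by Lemma~\ref{lem:positive}. On the other hand, Lemma~\ref{lem:integral} in the Appendix evaluates the integral of $Q$ from \eqref{eq:normal} and \eqref{eq:Za}--\eqref{eq:Zc}. The result is
\begin{equation}\label{eq:zero}
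 \int Q\,d\gamma=0 .
\end{equation}
Thus $Q=0$, and Lemma~\ref{lem:positive} gives $p_1=p_2=p_3=0$.

Suppose that some $Z_i$ is not identically zero. On a nonempty open set we then have
\[
 \overline{u_j/u_i}=\frac{\rho_jZ_j}{\rho_iZ_i}.
\]
The left side is antiholomorphic and the right side is holomorphic, so both are locally constant. This contradicts the linear independence of $u_i$ and $u_j$. Hence every $Z_i$ is zero.

The three terms on the right of \eqref{eq:Za} are mutually orthogonal by \eqref{eq:normal}, and their sum is now zero. Therefore $\psi_i=\phi_i=0$ for each $i$, which proves injectivity. Comparing dimensions gives $5K\le n+5$.
\end{proof}

\subsection{The optimal density and its significance}

\begin{theorem}\label{thm:main}
The densities of qubit codes of depths two and three are
\[
 \dlow_2(2)=\dup_2(2)=\frac13,
 \qquad
 \dlow_2(3)=\dup_2(3)=\frac15 .
\]
In particular, as $K\to\infty$, the least length of a $K$-dimensional permutation-invariant qubit code that corrects one error is $(5+o(1))K$.
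\end{theorem}

\begin{proof}
Theorem~\ref{thm:qubits} gives the lower bounds, and Proposition~\ref{prop:depth2} and Theorem~\ref{thm:depth3} give the upper bounds. Correcting one error is equivalent to having depth three. For each $\varepsilon>0$ and all large $K$, there is a code of depth three and dimension at least $K$ at length $\lceil(5+\varepsilon)K\rceil$. Any $K$-dimensional subspace of it also has depth three. Theorem~\ref{thm:depth3} excludes lengths below $5(K-1)$.
\end{proof}

The value $1/5$ depends on the Knill--Laflamme conditions being exact. To see this, apply Proposition~\ref{prop:blocks} to the vertices of a regular tetrahedron, and put $v=\frac12(1,1,1,1)^{\mathsf T}$. For large $n$, the maps $\iota_j(v\otimes I_{p_j})$ combine into an isometry $\Psi$ of rank at least $(1-\varepsilon)(n+1)/4$ with
\[
 \|\Psi^\dagger T_n(f)\Psi-\mu(f)I\|\le\eta\|f\|_\infty
\]
for every polynomial $f$ of degree at most two. Approximate codes in this sense reach the packing density $1/4$ at every fixed tolerance $\eta>0$. Exact codes lose one fifth of that dimension.

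We have not determined the qubit density for $d\ge4$. For codes correcting $t$ errors, Theorem~\ref{thm:qubits} and the bound of \cite{Barg} give
\[
 \frac1{2t^2+2t+1}\le\dlow_2(2t+1)\le\dup_2(2t+1)\le\frac1{(t+1)^2},
\]
a gap of less than a factor of two. For qutrits at depth two, Propositions~\ref{prop:qudits} and~\ref{prop:depth2} leave the interval $[1/5,1/4]$. Whether the lower endpoint is correct in these cases, as it is for $t=1$, remains open.

\appendices

\section{The Exact Certificate at Depth Three}

This appendix verifies the two identities used in Theorem~\ref{thm:depth3}, with the notation of its proof. Put
\[
 \Sigma=u_2u_3\phi_1+u_3u_1\phi_2+u_1u_2\phi_3 .
\]
The element \eqref{eq:tensor} lies in the kernel, so $\sum_a\chi_au_a^2=-2\Sigma$. Using $u_i^2+u_j^2=-u_k^2$, we obtain
\begin{equation}\label{eq:basic}
 u_i^2\psi_j-u_j^2\psi_i=u_i^2(\chi_k-\chi_i)-u_j^2(\chi_j-\chi_k)=2\Sigma .
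\end{equation}

\begin{lemma}\label{lem:rational}
There are rational functions $Z_1,Z_2,Z_3$, holomorphic where $u_1u_2u_3\ne0$, that satisfy \eqref{eq:Za}--\eqref{eq:Zc}.
\end{lemma}

\begin{proof}
For each cyclic triple define
\[
 \alpha_k=u_k\psi_i-2u_j\phi_i-u_i\phi_j,
 \qquad
 \beta_k=u_k\psi_j+u_j\phi_i+2u_i\phi_j .
\]
By \eqref{eq:basic} for the triple $(k,i,j)$,
\[
 u_k\alpha_k-u_i\beta_i=u_k^2\psi_i-u_i^2\psi_k-2\Sigma=0 .
\]
We may therefore define $U_j=\alpha_k/u_i=\beta_i/u_k$. Then $u_iU_j=\alpha_k$ and $u_jU_i=\beta_k$ for every cyclic triple. Using \eqref{eq:basic} again, and then $\sum_au_a^2=0$, we find
\begin{align*}
 u_iu_j(u_iU_i-u_jU_j)
 &=u_i^2\beta_k-u_j^2\alpha_k\\
 &=2u_k\Sigma+(u_i^2+2u_j^2)u_j\phi_i+(2u_i^2+u_j^2)u_i\phi_j\\
 &=u_iu_j(2u_k\phi_k-u_i\phi_i-u_j\phi_j).
\end{align*}
The functions $Z_i=U_i+t_i\phi_i$ now satisfy all three identities.
\end{proof}

\begin{lemma}\label{lem:integral}
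The function $Q$ is integrable and satisfies \eqref{eq:zero}.
\end{lemma}

\begin{proof}
By the law of cosines,
\[
 \kappa_k:=\rho_i\rho_jc_k=\tfrac12(\rho_i^2+\rho_j^2-\rho_k^2),
 \qquad
 \kappa_j+\kappa_k=\rho_i^2 .
\]
Expanding the squares gives
\begin{align*}
 |p_0|^2&=\sum_{(i,j,k)}\Bigl[\rho_i^2|u_iZ_i|^2+2\rho_i\rho_j\re\bigl(u_iZ_j\,\overline{u_jZ_i}\bigr)\Bigr],\\
 |p_k|^2&=\rho_j^2|u_iZ_j|^2+\rho_i^2|u_jZ_i|^2-2\rho_i\rho_j\re\bigl(u_jZ_j\,\overline{u_iZ_i}\bigr).
\end{align*}
Hence
\begin{equation}\label{eq:Q}
 Q=\sum_{(i,j,k)}\Bigl[c_k\bigl(\rho_j^2|u_iZ_j|^2+\rho_i^2|u_jZ_i|^2\bigr)
 +2\rho_i\rho_j\re\bigl(u_iZ_j\,\overline{u_jZ_i}\bigr)
 +\kappa_k|u_iZ_i-u_jZ_j|^2\Bigr].
\end{equation}
This expression involves only the polynomials \eqref{eq:Za}--\eqref{eq:Zc}, so $Q$ is integrable. Substitute them and integrate using \eqref{eq:normal}. Products of terms with different factors $u_a$ integrate to zero. In particular, no inner product of $\phi_i$ with another $\phi_j$, or with any $\psi_j$, survives.

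\emph{Terms in $\psi$.} These sum to
\[
 \sum_{(i,j,k)}\rho_k\Bigl[c_k\bigl(\rho_j^2\|\psi_i\|^2+\rho_i^2\|\psi_j\|^2\bigr)+2\rho_i\rho_j\re\langle\psi_i,\psi_j\rangle\Bigr].
\]
The total coefficient of $\|\psi_i\|^2$ is $\rho_j\rho_k(\kappa_k+\kappa_j)/\rho_i=\rho_1\rho_2\rho_3$. The sum therefore equals
\[
 \rho_1\rho_2\rho_3\,\|\psi_1+\psi_2+\psi_3\|^2,
\]
which is zero by the definition of the $\psi_i$.

\emph{Terms in $\phi$.} The summands of \eqref{eq:Q} indexed by $(i,j,k)$, $(k,i,j)$ and $(j,k,i)$ contribute the following coefficients of $\|\phi_i\|^2$, respectively:
\begin{align*}
 &\frac{4\kappa_k\rho_j^2}{\rho_i}+2\rho_i\kappa_k(t_i^2+1)-4\rho_i\rho_j^2(t_i+1),\\
 &\frac{4\kappa_j\rho_k^2}{\rho_i}+2\rho_i\kappa_j(t_i^2+1)+4\rho_i\rho_k^2(t_i-1),\\
 &4\rho_i\kappa_i .
\end{align*}
We add them using $\kappa_j+\kappa_k=\rho_i^2$, together with $2\kappa_i=\rho_j^2+\rho_k^2-\rho_i^2$ and
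\[
 2(\kappa_k\rho_j^2+\kappa_j\rho_k^2)=\rho_i^2(\rho_j^2+\rho_k^2)+(\rho_j^2-\rho_k^2)^2 .
\]
The total is
\[
 2\rho_i^3t_i^2-4\rho_it_i(\rho_j^2-\rho_k^2)+\frac{2(\rho_j^2-\rho_k^2)^2}{\rho_i}
 =\frac2{\rho_i}\bigl(\rho_i^2t_i-\rho_j^2+\rho_k^2\bigr)^2 ,
\]
which is zero by the choice of $t_i$.
\end{proof}

\end{document}
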